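\documentclass[12pt,a4paper]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gp}{\mathcal{G}_{\mathrm{proj}}}
\newcommand{\Gf}{\mathcal{G}_{\mathrm{free}}}
\newcommand{\Risk}{\mathcal{M}_N}
\newcommand{\LL}{\mathcal{L}}

\title{Regress-Later under Moment Conditions on the Sieve:\\
Worst-Case Rates and the Suboptimality of Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
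\maketitle

\begin{abstract}
Regress-Later fits $K$ orthonormal basis functions to $N$ noiseless i.i.d.\ observations of a payoff. Beutner, Pelsser and Schweizer bound its mean-square error under two fourth-moment conditions. If the squared $L_4$ approximation error is $O(K^{-\gamma})$ and the length of the regressor vector has fourth moment $O(K^{\beta})$, their theorem gives rates arbitrarily close to $N^{-\gamma/\beta}$. We determine how far this can be improved in the worst case over bases. For least squares it cannot be improved, however $K\le N$ is chosen. For general estimators the answer depends on whether the approximation condition refers to freely chosen coefficients or to those of the orthogonal projection. For $\gamma>\beta/2$ the minimax error is of exact order $N^{-\gamma/\beta}$ in the first case and $N^{-\gamma/\beta-1/2}$ in the second. The faster rate is attained by a linear estimator that stops the series at a state-dependent index. We also find the exponents for all smaller $\gamma$. For Legendre polynomials, with projection coefficients and $\gamma>1$, least squares misses the minimax rate by a factor $\sqrt N$, up to logarithms.
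\end{abstract}

\section{Introduction}

Least Squares Monte Carlo estimates conditional expectations by regression on simulated paths; see \citet{Car} and \citet{LS}. In the Regress-Later variant of \citet{GY} the payoff is regressed on functions of the terminal state, whose conditional expectations are then evaluated exactly. This regression has no noise. \citet{BPS}, henceforth BPS, showed that its mean-square error can therefore fall faster than $N^{-1}$. Their main result, Theorem~3.1, allows an arbitrary orthonormal basis and an unbounded state space, because it replaces the sup-norm conditions of \citet{New} by fourth-moment conditions. Suppose that the squared $L_4$ error of the $K$-term approximation is $O(K^{-\gamma})$, and that the length of the vector of $K$ regressors has fourth moment $O(K^\beta)$. Then least squares has error $O_{\PP}(K^{-\gamma})$ provided that $K^\beta/N\to0$. The resulting exponent is $\gamma/\beta$.

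Much has since been learned about the admissible $K$. \citet{CDL}, \citet{BCCK} and \citet{CC} show that least squares is stable once $N$ exceeds the maximal squared length of the regressor vector by a logarithmic factor. \citet{BS} extend the first of these results and apply it to Regress-Later. In all these results one fits a single space on which the sample Gram matrix is well conditioned, so the error is at least the distance of the payoff from that space. \citet{FW} dispense with conditioning by shrinking predictions at points of high leverage, but their bound contains a term $K/N$. If the sampling law may be changed, the obstruction disappears; see \citet{CM}, \citet{Kri} and \citet{CD}. For surveys we refer to \citet{SU} and \citet{KU}. To our knowledge, it has remained open which rate the conditions of BPS permit when, as in their paper, the sample is drawn from the model itself.

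Here we answer this question with matching upper and lower bounds. The answer turns on a detail of their Assumption~3.1. Like Newey's condition, it is worded as the existence of suitable coefficients. Its notation and its use in the proofs, however, identify these with the coefficients of the orthogonal projection. The distinction is immaterial for least squares, but it changes the best possible rate. The table gives the exponent $\rho$ in the mean-square error $N^{-\rho}$ of the fitted payoff, in the worst case over bases and payoffs.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
 & least squares & best estimator, & best estimator,\\[-4pt]
 & with the best $K\le N$ & free coefficients & projection coefficients\\ \hline
$\gamma\le 1/2$ & $\gamma/\beta$ & $\gamma$ & $\gamma$\\
$1/2\le\gamma\le\beta/2$ & $\gamma/\beta$ & $1/2$ & $\frac12+\frac{\gamma-1/2}{\beta-1}$\\
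$\gamma\ge\beta/2$ & $\gamma/\beta$ & $\gamma/\beta$ & $\frac12+\frac{\gamma}{\beta}$
\end{tabular}
\end{center}
Thus the BPS theorem is sharp for least squares. With free coefficients and $\gamma\ge\beta/2$ it is sharp for all estimators. With projection coefficients and $\gamma>\beta/2$ a factor $\sqrt N$ can be gained, and no more. The smoothness needed to guarantee an error $o(N^{-1})$ is then halved, from $\gamma>\beta$ to $\gamma>\beta/2$. We work with moments of general order, so that Newey's conditions are covered as well.

The gain comes from an estimator that uses many basis functions at states where the regressors are small, and few where they are large. A skew-symmetric correction, computed from the known simulation measure, turns this stopped series into a combination of the original basis functions. Conditional expectations therefore remain exact. The estimator is applied repeatedly to residuals with doubling sample sizes, a device that we take from \citet{WW} and \citet{Kri}. That extra integrability can compensate for holes in a random sample is known for Sobolev spaces, where it saves a logarithm \citep{KS}. Our minimax lower bounds use the random signs of \citet{Bak}.

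Section~\ref{sec:model} sets up the model. Section~\ref{sec:rates} derives the three columns of the table. Section~\ref{sec:poly} shows that the gap between least squares and the best estimator occurs for classical orthogonal polynomials. Section~\ref{sec:concl} summarizes the findings. The lemmas are proved in the appendix.

\section{Mathematical Model and Moment Conditions}\label{sec:model}

The payoff is $X=g(U)$, where the random vector $U$ collects the relevant features of the path up to maturity. It has a known law $\mu$. In the notation of BPS, $U=A_T(Z)$ and $g=g_T$. We write $\|\cdot\|_p$ for the norm of $L_p(\mu)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L_2(\mu)$. A \emph{sieve} is a law $\mu$ together with an orthonormal basis $e_1,e_2,\dots$ of $L_2(\mu)$. Put
\[
V_K=\operatorname{span}\{e_1,\dots,e_K\},\qquad
\kappa_K(u)=\sum_{k\le K}e_k(u)^2=\max\{f(u)^2:f\in V_K,\ \|f\|\le1\},
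\]
with $V_0=\{0\}$. Let $P_K$ be the orthogonal projection onto $V_K$, and let $a_K=g-P_Kg$.

The data are $(U_i,g(U_i))$, $i\le N$, with $U_i$ i.i.d.\ from $\mu$. An estimator $\hat g$ is a measurable function of the data with values in $L_2(\mu)$. It may use the sieve and all constants below, but it sees the payoff only through the data. We count observations and not arithmetic operations. A least squares estimator $\hat g^K$ is any minimizer of $\sum_i(g(U_i)-f(U_i))^2$ over $f\in V_K$. As in BPS, the error is $\|g-\hat g\|^2$. By Jensen's inequality it bounds the mean-square error of the resulting conditional expectation at every date.

Fix $2\le p\le\infty$, $1<q\le\infty$ and $\gamma>0$, and let $\theta=1-2/p$. Fix also $\beta$ with $\beta(1-1/q)\ge1$.

\begin{assumption}[Growth of the sieve]\label{as:sieve}
$\|\kappa_K\|_q\le BK^{\beta(1-1/q)}$ for all $K\ge1$.
\end{assumption}

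The restriction on $\beta$ is forced by $\|\kappa_K\|_1=K$. The two versions of the approximation condition are as follows.

\begin{assumption}[Projection coefficients]\label{as:proj}
$\|g-P_Kg\|_p^2\le(K+1)^{-\gamma}$ for all $K\ge0$.
\end{assumption}

\begin{assumption}[Free coefficients]\label{as:free}
For every $K\ge0$ there is an $f_K^*\in V_K$ with $\|g-f_K^*\|_p^2\le(K+1)^{-\gamma}$.
\end{assumption}

We denote the corresponding classes of payoffs by $\Gp\subset\Gf$.

\begin{example}[The conditions of BPS]
Take $p=4$ and $q=2$, so that $\theta=1/2$ and $\beta\ge2$. The growth condition of BPS is $\|\kappa_K\|_2^2/N\to0$, and it holds if $K^\beta/N\to0$. Their bound $O_{\PP}(K^{-\gamma})$ is valid on both classes. Indeed, $\|a_K\|^2\le K^{-\gamma}$ on $\Gf$, and $\|\hat g^K-P_Kg\|^2$ is at most $N^{-1}\sum_ia_K(U_i)^2$ divided by the smallest eigenvalue of the sample Gram matrix. That eigenvalue tends to one in probability by their Lemma~3.1.
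\end{example}

\begin{example}[Sup-norm conditions]
The case $p=q=\infty$ is the setting of \citet{New}, with $\sup_u\kappa_K(u)\le BK^\beta$.
\end{example}

For $\mathcal G=\Gp$ or $\mathcal G=\Gf$, the best error that the assumptions guarantee is
\[
\Risk(\mathcal G)=\sup_{\text{sieves}}\ \inf_{\hat g}\ \sup_{g\in\mathcal G}\ \E\|g-\hat g\|^2 .
\]
The first supremum runs over the sieves that satisfy Assumption~\ref{as:sieve}. A least favourable sieve may depend on $N$. Lower bounds for one fixed sieve and one fixed payoff are given in Theorems~\ref{th:ls}, \ref{th:free}(b) and \ref{th:poly}(b).

Positive constants $c,C$ may change from line to line. They depend only on $p,q,\beta,\gamma,B$ and the tuning constant $\eta$ introduced below. The symbol $\asymp$ denotes equality up to such constants. We put $\D=\{1,2,4,\dots\}$ and $\D_0=\D\cup\{0\}$. The successor of $K$ in $\D_0$ is $K^+=\max\{1,2K\}$.

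\section{Convergence Rates for Regress-Later with general sieves}\label{sec:rates}

The examples in this section use the uniform law on $[0,1]$. By composition with a distribution function they carry over to every continuous law on the line, such as that of a Brownian motion at maturity.

They share the following ingredients. Let $\chi_1,\chi_2,\dots$ be the orthonormal cosine basis of the interval $I=(1/4,1/2]$, extended by zero, so that $\chi_j^2\le8$. \emph{Cells} are finitely or countably many consecutive intervals $Q_j\subset(1/2,1]$ starting at $1/2$. Their normalized indicators are $s_j=|Q_j|^{-1/2}\one_{Q_j}$.

\begin{lemma}\label{lem:complete}
Let $H$ be the closed span of the $s_j$, or that of the $s_j$ and the $\chi_j$. Assign an orthonormal basis of $H$ to positions in $\mathbb N$, leaving infinitely many positions free. Then the free positions can be filled so as to give an orthonormal basis of $L_2[0,1]$, with the added functions contributing at most $9K$ to $\kappa_K$. If $H$ contains the $\chi_j$, the added functions vanish on $I$.
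\end{lemma}

\subsection{Least squares}

\begin{theorem}\label{th:ls}
There are a sieve satisfying Assumption~\ref{as:sieve} with $B=21$ and a payoff $g\in\Gp$ with $\|a_K\|^2\ge cK^{-\gamma}$, $K\ge1$, for which the following holds. For all $\Lambda\ge1$ and $N\ge2$, with probability at least $1-C\Lambda^{-\beta}-C(\log N)^2/N$, every least squares estimator satisfies
\[
\|g-\hat g^K\|^2\ge cK^2\qquad\text{for all }K\text{ with }\Lambda N^{1/\beta}\le K\le N .
\]
On the same event, $\min_{K\le N}\|g-\hat g^K\|^2\ge c\Lambda^{-\gamma}N^{-\gamma/\beta}$.
\end{theorem}

So least squares can diverge as soon as $K^\beta/N\to\infty$. Neither a generalized inverse nor a data-driven choice of $K\le N$ improves the exponent of BPS.

\begin{proof}
Take cells with $|Q_j|=2^{-j\beta-1}$, $j\ge1$. Put $\varepsilon_j=2^{-j(\beta+\gamma)}$, $\omega_j=(1-\varepsilon_j^2)^{1/2}$ and
\[
v_j=\omega_js_j+\varepsilon_j\chi_j,\qquad v_j'=\omega_j\chi_j-\varepsilon_js_j .
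\]
Place $v_j$ at position $2^j$ and $v_j'$ at position $2^{j+1}+1$, and apply Lemma~\ref{lem:complete}. Since $v_j^2\le s_j^2+8$ and $(v'_j)^2\le8$,
\[
\|\kappa_K\|_q\le17K+\sum_{2^j\le K}(2^{j\beta+1})^{1-1/q}\le21K^{\beta(1-1/q)} .
\]
Let $g=c_0\sum_j2^{-j\gamma/2}v_j'$. Both $\|a_K\|_\infty^2$ and $\|a_K\|^2$ are of order $(K+1)^{-\gamma}$, so $g\in\Gp$ for a small constant $c_0$. On $I$ we have $g=\sum_jb_j\chi_j$ with $b_j=c_0\omega_j2^{-j\gamma/2}$.

Consider the auxiliary regression of $g$ on $\chi_1,\dots,\chi_j$, for $j\le J=\lfloor\log_2N\rfloor$. Let $\hat b_j$ be its last coefficient. The sample Gram matrix of $\chi_1,\dots,\chi_J$ has expected squared Frobenius distance at most $8J^2/N$ from the identity. The residual $r_j=\sum_{l>j}b_l\chi_l$ satisfies
\[
\E\sum_{l\le j}\Big(\frac1N\sum_ir_j(U_i)\chi_l(U_i)\Big)^2\le\frac{8j\|r_j\|^2}{N}\le\frac{CJb_j^2}{N}.
\]
By Markov's inequality and a union bound, with probability at least $1-CJ^2/N$ all these regressions have unique solutions and $|\hat b_j-b_j|\le b_j/2$. Moreover, with probability at least $1-C\Lambda^{-\beta}$ no cell $Q_l$ with $2^l\ge\Lambda N^{1/\beta}/4$ contains a sample point.

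Suppose that both events occur. Let $\Lambda N^{1/\beta}\le K\le N$ and $2^j\le K<2^{j+1}$. For $l\le j-2$ the space $V_K$ contains both $v_l$ and $v_l'$, and hence $s_l$ and $\chi_l$. It also contains $v_{j-1}$, $v_j$ and possibly $v'_{j-1}$, but not $v_j'$. The functions $s_{j-1}$ and $s_j$ vanish on the sample. Restricted to the sample, $V_K$ is therefore the direct sum of $\operatorname{span}\{\chi_1,\dots,\chi_j\}$ and a space of functions vanishing on $I$. It follows that $\hat g^K$ agrees on $I$ with the auxiliary fit.

Comparing coefficients of $\chi_j$ gives $\varepsilon_j\langle\hat g^K,v_j\rangle=\hat b_j$. As $\langle g,v_j\rangle=0$, we obtain $\|g-\hat g^K\|\ge b_j/(2\varepsilon_j)\ge cK$. For $K<\Lambda N^{1/\beta}$ use $\|g-\hat g^K\|\ge\|a_K\|$.
\end{proof}

\subsection{Projection coefficients}

Define
\begin{equation}\label{eq:R}
m(K,N)=\min\Big\{N,\ K,\ \Big(\frac{K^\beta}{N}\Big)^{q-1}\Big\},\qquad
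R_N=\sum_{K\in\D,\ K\ge N^{1/\beta}}K^{-\gamma}\Big(\frac{m(K,N)}{N}\Big)^{\theta}.
\end{equation}
For $q=\infty$ the third entry of the minimum is omitted. For finite $q$ the restriction on $\beta$ reads $(\beta-1)(q-1)\ge1$. Hence $m(K,N)=N$ for $K\ge N$, and $R_N\ge(2N)^{-\gamma}$. Our main theorem is the following.

\begin{theorem}\label{th:proj}
Under Assumption~\ref{as:sieve} there is an estimator $\hat g\in V_N$, linear in the observed payoffs, with
\[
\sup_{g\in\Gp}\E\|g-\hat g\|^2\le CR_N .
\]
If $B\ge21$, then $\Risk(\Gp)\asymp R_N$. In particular, for $p=4$ and $q=2$,
\begin{equation}\label{eq:cases}
\Risk(\Gp)\asymp
\begin{cases}
N^{-\gamma/\beta-1/2}, & \gamma>\beta/2,\\
N^{-1}\log(2N), & \gamma=\beta/2,\\
N^{-1/2-(\gamma-1/2)/(\beta-1)}, & 1/2<\gamma<\beta/2,\\
N^{-1/2}\log(2N), & \gamma=1/2,\ \beta>2,\\
N^{-\gamma}, & \text{otherwise}.
\end{cases}
\end{equation}
\end{theorem}

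Formula \eqref{eq:R} has a simple meaning. Up to constants, $m(K,N)$ is the number of events of probability $1/N$ whose indicators fit into $V_K$ without violating Assumption~\ref{as:sieve}. A fixed fraction of them is missed by the sample. A function of squared $L_p$ norm $K^{-\gamma}$ can hide squared $L_2$ norm $K^{-\gamma}(m/N)^\theta$ on their union. The upper bound says that no sieve presents a worse obstacle.

We now construct the estimator. One step uses $n$ observations, a constant $\eta\in(0,1)$ and a measurable index $\tau(u)\in\{0,\dots,n\}$. Define
\[
\varphi_u=\sum_{k\le\tau(u)}e_k(u)\,e_k\in V_n,\qquad (Sf)(u)=\langle f,\varphi_u\rangle=(P_{\tau(u)}f)(u).
\]
Thus $Sf$ is the orthogonal series of $f$ stopped at $\tau(u)$. The operator $S$ is bounded and has finite rank. Its adjoint is $S^*h=\int h(u)\varphi_u\,d\mu(u)$. Let $G=\{u:\|\varphi_u\|^2\le\eta n\}$, and call $\tau$ \emph{admissible} if
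\[
\int_{G^c}\|\varphi_u\|^2\,d\mu(u)\le\eta .
\]
Given a current estimate $f$ and fresh observations at $U_1,\dots,U_n$, put
\begin{equation}\label{eq:step}
\hat h=S^*f+\frac1n\sum_{i=1}^n\big(g(U_i)-f(U_i)\big)\one_G(U_i)\,\varphi_{U_i},\qquad
f^{\mathrm{new}}=P_n(\mathrm{Id}+S^*-S)^{-1}\hat h .
\end{equation}
The next lemma needs none of our assumptions.

\begin{lemma}\label{lem:step}
For every sieve, every admissible $\tau$ and all $f,g\in L_2(\mu)$, the inverse in \eqref{eq:step} exists and
\[
\E\|g-f^{\mathrm{new}}\|^2\le4\eta\|g-f\|^2+\Delta_n,\qquad
\Delta_n=\|a_n\|^2+2\int a_{\tau(u)}(u)^2\,d\mu(u).
\]
\end{lemma}

For $n\in\D$ let $K_n$ be the largest $K\in\D_0$ with $K\le n$ and $\int\kappa_K\one\{\kappa_K>\eta n\}\,d\mu\le\eta$. We use
\begin{equation}\label{eq:tau}
\tau(u)=\max\big\{K_n,\ \max\{K\in\D_0:K\le n,\ \kappa_K(u)\le\eta n\}\big\}.
\end{equation}
This index is admissible, because $\|\varphi_u\|^2=\kappa_{\tau(u)}(u)$ can exceed $\eta n$ only where $\tau(u)=K_n$. The constant index $K_n$ is admissible too.

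\begin{lemma}\label{lem:bias}
Let Assumption~\ref{as:sieve} hold and let $n\in\D$. Then $K_n+1\ge cn^{1/\beta}$. With the index \eqref{eq:tau}, $\Delta_n\le CR_n$ for all $g\in\Gp$. Moreover, $R_{N}\le2^{\gamma+1}R_{N'}$ whenever $N\le N'\le2N$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:proj}]
\emph{Upper bound.} Fix $\eta\le2^{-\gamma-4}$, and let $L$ be the largest integer with $2^{L+1}-1\le N$. Start from $f=0$. Apply \eqref{eq:step} with the index \eqref{eq:tau} to disjoint batches of sizes $n=1,2,\dots,2^L$. The result $\hat g$ is linear in the observed payoffs and lies in $V_N$. By Lemmas~\ref{lem:step} and~\ref{lem:bias}, and because $\|g\|^2\le1\le R_1$,
\[
\E\|g-\hat g\|^2\le(4\eta)^{L+1}\|g\|^2+\sum_{l=0}^L(4\eta)^{L-l}\Delta_{2^l}
\le C\sum_{l=0}^L2^{-(L-l)}R_{2^L}\le CR_N .
\]

\emph{Lower bound.} For each $K\in\D$ with $N^{1/\beta}\le K\le2N$ take a block of $m_K=\lfloor m(K,N)\rfloor\ge1$ cells of length $1/(8N)$. There are at most $4N$ cells, so they fit into $(1/2,1]$. Place the normalized indicators of block $K$ at positions $K+1,\dots,K+m_K\le2K$, and apply Lemma~\ref{lem:complete}.

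For finite $q$, the number of cells at positions up to $k$ is at most $2(k^\beta/N)^{q-1}$. Their contribution to $\kappa_k$ equals $8N$ on their union, and so has $L_q$ norm at most $8k^{\beta(1-1/q)}$. The same bound holds for $q=\infty$, since no cell is present unless $k^\beta\ge N$. Thus Assumption~\ref{as:sieve} holds with $B=17$.

Let $g$ vanish outside the cells. On each cell of block $K$ let it equal
\[
\pm\,c_0K^{-\gamma/2}\Big(\frac{m_K}{8N}\Big)^{-1/p},
\]
with independent uniform signs. The function $a_k$ is the restriction of $g$ to the cells at positions beyond $k$. Hence $\|a_k\|_p\le c_0\sum_{K\in\D,\,2K>k}K^{-\gamma/2}$, and $g\in\Gp$ for a small constant $c_0$.

Each cell is empty with probability at least $7/8$. Given the data, the signs of the empty cells are still independent and uniform. On these cells the conditional mean of $(g-\hat g)^2$ is therefore at least $g^2$, whatever the estimator. Averaging over signs and samples gives
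\[
\E\|g-\hat g\|^2\ge\frac78c_0^2\sum_KK^{-\gamma}\Big(\frac{m_K}{8N}\Big)^\theta\ge cR_N .
\]
In the last step we used that the terms of $R_N$ with $K>2N$ add up to at most a constant times the term with $N\le K<2N$.

Finally let $p=4$ and $q=2$. The summand in \eqref{eq:R} equals $K^{\beta/2-\gamma}/N$ up to $K=N^{1/(\beta-1)}$. It then equals $K^{1/2-\gamma}/\sqrt N$ up to $K=N$, and $K^{-\gamma}$ thereafter. Summing gives \eqref{eq:cases}.
\end{proof}

\begin{remark}
Step \eqref{eq:step} is a finite computation. Let $\bm e=(e_k(U))_{k\le n}$ and $\tilde{\bm e}=(e_k(U)\one\{k\le\tau(U)\})_{k\le n}$. Put $\bm A=\E[\bm e\tilde{\bm e}^\top]$ and $\bm\Sigma=\E[\tilde{\bm e}\tilde{\bm e}^\top]$. The component of $(\mathrm{Id}+S^*-S)^{-1}\hat h$ orthogonal to $V_n$ is $(\mathrm{Id}-P_n)Sf^{\mathrm{new}}$. Eliminating it shows that the coefficients of $f^{\mathrm{new}}$ are obtained from those of $\hat h$ by the matrix
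\[
\big(\bm I+\bm A^\top-\bm A+\bm\Sigma-\bm A^\top\bm A\big)^{-1}.
\]
This matrix depends on neither the payoff nor the sample. The estimator does not use $p$, $q$, $\beta$ or $B$, and it needs only an upper bound on $\gamma$. BPS use the fact that $\mu$ is known to justify their assumptions. Here this knowledge enters the estimator.
\end{remark}

\subsection{Free coefficients}

The following theorem assumes $p\ge2q$, which is understood to include $p=q=\infty$. It thus covers both examples of Section~\ref{sec:model}. The condition is equivalent to $\theta\ge1-1/q$.

\begin{theorem}\label{th:free}
Let $p\ge2q$ and $\rho=\max\{\gamma/\beta,\ \min\{\gamma,\theta\}\}$.
\begin{enumerate}
\item[(a)] Let $B\ge21$. If $\gamma\ne\theta$, then $\Risk(\Gf)\asymp N^{-\rho}$. If $\gamma=\theta$, the same holds with an additional factor $\log(2N)$ in the upper bound.
\item[(b)] Let $\gamma>\beta\theta$, so that $\rho=\gamma/\beta$. There is one sieve, satisfying Assumption~\ref{as:sieve} for some $B$, with the following property. For every sequence of estimators $\hat g_N$ there is a $g\in\Gf$ with
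\begin{equation}\label{eq:indiv}
\limsup_{N\to\infty}\PP\big(\|g-\hat g_N\|^2\ge cN^{-\rho}\big)\ge\tfrac14 .
\end{equation}
\end{enumerate}
\end{theorem}

The reason for the slower rate is that a free approximant can reproduce a narrow spike at the expense of a small error spread over the bulk of the state space. That error is harmless in $L_p$. Yet it can dominate the $L_2$ norm of the approximant, which keeps $\kappa_K$ small on the spike. An orthogonal projection cannot do this, because it does not increase the $L_2$ norm.

The proof uses two further lemmas. The first requires no growth condition.

\begin{lemma}\label{lem:tube}
For every sieve there is an estimator $\hat g\in V_N$, which depends on neither $p$ nor $\gamma$, with
\[
\sup_{g\in\Gf}\E\|g-\hat g\|^2\le C\sum_{K\in\D,\ K\le N}K^{-\gamma}(K/N)^\theta .
\]
\end{lemma}

\begin{lemma}\label{lem:indiv}
Let $\rho>0$. Let $h_1,h_2,\dots$ have disjoint supports, with $\mu(h_j\ne0)\le C2^{-j\beta}$ and $\|h_j\|^2\asymp2^{-j\beta\rho}$. Then for every sequence of estimators there are signs $\sigma_j$ such that $g=\sum_j\sigma_jh_j$ satisfies \eqref{eq:indiv}.
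\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:free}]
(a) Run the estimator of Theorem~\ref{th:proj} with the constant index $K_n$. On $\Gf$ we have $\Delta_n\le3\|a_{K_n}\|^2\le Cn^{-\gamma/\beta}$ by Lemma~\ref{lem:bias}. The same recursion then gives the bound $CN^{-\gamma/\beta}$. Lemma~\ref{lem:tube} gives $CN^{-\min\{\gamma,\theta\}}$, with a factor $\log(2N)$ if $\gamma=\theta$. Together these prove the upper bound.

If $\gamma\le\theta$, then $\rho=\gamma$, and the lower bound follows from Theorem~\ref{th:proj} and $R_N\ge(2N)^{-\gamma}$. Let $\gamma>\theta$, so that $\rho=\max\{\gamma/\beta,\theta\}$, and put $\delta=N^{-\rho}$. Take one cell of length $1/(2N)$, with normalized indicator $s$. For $j\ge1$ let
\[
v_j=\chi_j+w_js,\qquad w_j=\big((1-2^{-\gamma})\,\delta\,2^{j\gamma}\big)^{1/2}.
\]
Since $v_j/w_j\to s$, the closed span of the $v_j$ contains $s$ and all $\chi_j$. Orthonormalize the $v_j$ in order, place the $j$th at position $2^j$, and apply Lemma~\ref{lem:complete}.

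A function $f=\sum_{2^j\le K}b_jv_j$ has $\|f\|^2=\sum b_j^2+(\sum b_jw_j)^2$. By the Cauchy--Schwarz inequality, these positions contribute to $\kappa_K$ at most $8K$ on $I$, and at most $2N\min\{1,\delta K^\gamma\}$ on the cell. Hence
\[
\|\kappa_K\|_q\le17K+2N^{1-1/q}\min\{1,\delta K^\gamma\}\le19K^{\beta(1-1/q)} .
\]
The last inequality is clear if $K^\beta\ge N$. Otherwise write $K^\beta=N^x$ with $0\le x<1$. Then $\rho\ge x\gamma/\beta+(1-x)\theta$, and so $\delta K^\gamma\le N^{-(1-x)\theta}\le N^{-(1-x)(1-1/q)}$, as required.

Consider the two payoffs $g=\pm c_0\sqrt\delta\,s$. We have $\|g\|_p^2=c_0^2\delta(2N)^\theta\le2c_0^2$. The approximant $\pm c_0\sqrt\delta\,v_j/w_j\in V_{2^j}$ has error at most $Cc_0 2^{-j\gamma/2}$ in the sup norm. Both payoffs thus lie in $\Gf$ for a small constant $c_0$. They produce the same data with probability at least $1/2$. Every estimator therefore has risk at least $c_0^2\delta/2$ for one of them.

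(b) Take cells with $|Q_j|=2^{-j\beta-1}$. Fix $\gamma'\in(\beta\theta,\gamma)$ and an integer $L\ge\max\{2,\gamma/(\gamma-\beta\theta)\}$. Relabel the cosine basis of $I$ as $\chi_{ij}$ with $i\ge1$ and $i<j\le Li$. Block $i$ consists of $s_i$ and the functions
\[
\chi_{ij}+2^{-(j-i)\gamma'/2}s_j,\qquad i<j\le Li .
\]
It has at most $L2^{i-1}$ members. Orthonormalize block after block, place block $i$ at the first positions in $(L2^i,L2^{i+1}]$, and apply Lemma~\ref{lem:complete}.

Let $f$ lie in the span of the first $i$ blocks. For $j>i$, the coefficient $\langle f,s_j\rangle$ is a sum of terms $2^{-(j-i')\gamma'/2}\langle f,\chi_{i'j}\rangle$ with $i'\le i$. Hence $\langle f,s_j\rangle^2\le C\min\{1,2^{-(j-i)\gamma'}\}\|f\|^2$ for every $j$. For $L2^i<K\le L2^{i+1}$ it follows that
\[
\|\kappa_K\|_q\le17K+C\sum_j2^{j\beta(1-1/q)}\min\{1,2^{-(j-i)\gamma'}\}\le CK^{\beta(1-1/q)},
\]
because $\gamma'>\beta\theta\ge\beta(1-1/q)$. For $K\le2L$ we have $\kappa_K\le9K$.

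Let $g=c_0\sum_j\sigma_j2^{-j\gamma/2}s_j$ with arbitrary signs. Since $\|s_j\|_p\le C2^{j\beta\theta/2}$, we have $\|g\|_p\le Cc_0$. Use the first $i$ blocks to match the coefficients of $s_1,\dots,s_{Li}$. The remaining error has $L_p$ norm at most
\[
Cc_0\sum_{i<j\le Li}2^{-j\gamma/2+(j-i)\gamma'/2}+Cc_0\sum_{j>Li}2^{-j(\gamma-\beta\theta)/2}\le Cc_0\,2^{-i\gamma/2}.
\]
So $g\in\Gf$ for a small constant $c_0$, and Lemma~\ref{lem:indiv} applies.
\end{proof}

The same constructions settle the problem of estimating the price $\E X=\int g\,d\mu$. The upper bound is the usual control variate argument; compare \citet{PS}.

\begin{corollary}\label{cor:price}
Let $B\ge21$ and $N\ge2$. Replace the loss $\|g-\hat g\|^2$ in the definition of $\Risk$ by the squared error of an estimate of $\E X$. The resulting quantity is of exact order $R_N/N$ for $\Gp$. If $p\ge2q$ and $\gamma\ne\theta$, it is of exact order $N^{-\rho-1}$ for $\Gf$.
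\end{corollary}

\begin{proof}
Compute $\hat g$ from half of the sample. Add to $\int\hat g\,d\mu$ the mean of $g-\hat g$ over the other half. This estimate is unbiased, with variance at most $2\E\|g-\hat g\|^2/N$. Conversely, in the lower bounds of Theorems~\ref{th:proj} and~\ref{th:free}(a) the payoff is constant on each cell, with independent signs. An empty cell $Q$ contributes $|Q|\int_Qg^2$ to the conditional variance of $\int g$, and $|Q|\ge1/(8N)$.
\end{proof}

\section{Orthonormal polynomials as sieves}\label{sec:poly}

The sieves above were built to be unfavourable. We now show that the exponent $\gamma/\beta+1/2$ and the suboptimality of least squares also occur for a classical basis.

Let $\beta\ge2$, and let $\mu$ have density proportional to $(1-u^2)^{\beta/2-1}$ on $[-1,1]$. Let $e_k$ be the orthonormal polynomial of degree $k-1$. These are the Gegenbauer polynomials, and for $\beta=2$ they are the Legendre polynomials. They satisfy
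\[
\LL e_k=-(k-1)(k+\beta-2)e_k,\qquad \LL=(1-u^2)\frac{d^2}{du^2}-\beta u\frac{d}{du}.
\]
If $U$ is the terminal value of the stationary diffusion with generator $\LL$, their conditional expectations are therefore explicit. We use the classical bound
\begin{equation}\label{eq:szego}
e_k(\cos\vartheta)^2\le C(\sin\vartheta+1/k)^{1-\beta},\qquad 0\le\vartheta\le\pi ;
\end{equation}
see \citet[Theorem~7.32.2 and (4.3.3)]{Sze}.

\begin{theorem}\label{th:poly}
For this sieve let $p=4$, $\gamma>1$ and $\rho=\gamma/\beta+1/2$.
\begin{enumerate}
\item[(a)] The estimator of Theorem~\ref{th:proj} satisfies $\E\|g-\hat g\|^2\le CN^{-\rho}$ for all $g\in\Gp$.
\item[(b)] For every sequence of estimators there is a $g\in\Gp$ satisfying \eqref{eq:indiv}.
\item[(c)] For all large $N$ and every deterministic $K\le N$ there is a $g\in\Gp$ such that, with probability at least $1/2$,
\[
\|g-\hat g^K\|^2\ge c\,N^{-\rho}\,\frac{N^{1/\beta}}{(\log N)^{\gamma+\beta/2}} .
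\]
\end{enumerate}
\end{theorem}

Fix an integer $r$ with $2r\ge\gamma+\beta/4$. The next lemma collects the estimates that we need.

\begin{lemma}\label{lem:poly}
Assumption~\ref{as:sieve} holds, for some $B$, for every finite $q$ with $(\beta-1)(q-1)>1$. Furthermore, for $K\ge1$, $f\in V_K$ and $h\in C^\infty[-1,1]$,
\[
\|e_K\|_4^4\le CK^{\beta-2}\log(2K),\qquad
\|f\|_4\le CK^{\beta/4}\|f\|,\qquad
\|h-P_Kh\|_4\le CK^{\beta/4-2r}\|\LL^rh\| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
(a) As $\gamma>1$ and $\beta\ge2$, we can choose $q$ with $1/(\beta-1)<q-1<2\gamma/\beta$. Theorem~\ref{th:proj} applies by Lemma~\ref{lem:poly}, and
\[
R_N\le N^{-1/2}\sum_{K\in\D,\ K\ge N^{1/\beta}}K^{-\gamma}(K^\beta/N)^{(q-1)/2}\le CN^{-\rho}.
\]

(b) Let $\psi\ne0$ be smooth with support in $(1,2)$, and let $\psi_j(u)=\psi(4^j(1-u))$ for $j\ge1$. The supports are disjoint. Their measures, and also $\|\psi_j\|^2$ and $\|\psi_j\|_4^4$, are of order $2^{-j\beta}$. In the variable $y=4^j(1-u)$,
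\[
\LL=4^j\Big(y(2-4^{-j}y)\frac{d^2}{dy^2}+\beta(1-4^{-j}y)\frac{d}{dy}\Big),
\]
so $\|\LL^r\psi_j\|\le C4^{jr}2^{-j\beta/2}$. For $K\le2^j$ apply the second inequality of Lemma~\ref{lem:poly} to $P_K\psi_j$. For $K>2^j$ apply the third. This gives
\[
\|\psi_j-P_K\psi_j\|_4\le C2^{-j\beta/4}\min\big\{1,\ (2^j/(K+1))^\gamma\big\},\qquad K\ge0 .
\]
Put $h_j=c_02^{j\beta/4-j\gamma/2}\psi_j$. Summing over $j$ shows that $\sum_j\sigma_jh_j\in\Gp$ for all signs if $c_0$ is small. Since $\|h_j\|^2\asymp2^{-j\beta\rho}$, Lemma~\ref{lem:indiv} applies.

(c) Let $K^*=\Lambda N^{1/\beta}\log N$ with a large constant $\Lambda$. If $K\le K^*$, take
\[
g=(K+1)^{-\gamma/2}e_{K+1}/\|e_{K+1}\|_4\in\Gp .
\]
This payoff is orthogonal to $V_K$. By Lemma~\ref{lem:poly} the error is at least $\|g\|^2\ge c(K^*)^{1-\gamma-\beta/2}(\log N)^{-1/2}$, which implies the claim.

For $K^*<K\le N$ we use the growth of polynomials outside the range of the sample. This is a well-known source of instability; see \citet{APS}. Choose $\delta=c_1N^{-2/\beta}$ with a constant $c_1$ so small that $\mu(|u|>1-\delta)\le1/(2N)$. Let $f(u)=T_{K-1}(u/(1-\delta))$, where $T_{K-1}$ is the Chebyshev polynomial. Recall that
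\[
\tfrac12(1+\sqrt{2y})^{K-1}\le T_{K-1}(1+y)\le e^{K\sqrt{2y}},\qquad y\ge0 .
\]
On the interval $|u|\le1-\delta+K^{-2}$ we thus have $|f|\le C$. Markov's inequality for polynomials gives $|f^{(l)}|\le CK^{2l}$ there, for $l\le2r$. Let $\xi$ be a smooth cutoff supported in this interval, equal to one for $|u|\le1-\delta$, with $|\xi^{(l)}|\le CK^{2l}$. Then $\|\LL^r(\xi f)\|\le CK^{4r}$. By Lemma~\ref{lem:poly}, $g=c_0K^{-4r}\xi f$ lies in $\Gp$ for a small constant $c_0$.

With probability at least $1/2$ the sample points are distinct and satisfy $|U_i|\le1-\delta$. The polynomial $c_0K^{-4r}f\in V_K$ then fits the data exactly, and it equals $\hat g^K$ because $K\le N$. The interval $[1-\delta/2,1]$ has measure at least $c/N$. On it, for large $N$, we have $g=0$ and $f\ge\frac12N^{c_2\Lambda}$ with $c_2>0$ independent of $\Lambda$. The error is therefore at least $cN^{2c_2\Lambda-8r-1}$, which exceeds one if $\Lambda$ is large.
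\end{proof}

For Legendre polynomials and $\gamma=4$, for instance, the minimax rate over $\Gp$ is $N^{-5/2}$. Least squares cannot improve on $N^{-2}$ by more than a logarithmic factor. It does reach $N^{-2}$ up to such a factor, by the BPS theorem, since \eqref{eq:szego} gives $\|\kappa_K\|_2^2\le CK^2\log(2K)$.

\section{Conclusion}\label{sec:concl}

We have determined which rates the moment conditions of BPS guarantee when the sieve grows polynomially. Their exponent $\gamma/\beta$ is the worst-case exponent of least squares. For $\gamma>\beta/2$ it is also the worst-case exponent of the best estimator if the approximating coefficients are free. If they are the projection coefficients, the best estimator is faster by exactly a factor $\sqrt N$. That estimator is linear and returns a combination of the original basis functions, so it can be used for Regress-Later. It requires certain payoff-independent integrals under the simulation measure.

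Our lower bounds concern the fitted payoff and the time-zero price. For conditional expectations at intermediate dates the upper bounds remain valid, but the exact rate depends on the filtration. For free coefficients we have left open the case $p<2q$, and a logarithmic factor at $\gamma=\theta$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
The orthogonal complement of $H$ in $L_2(1/4,1]$ has an orthonormal basis $\zeta_1,\zeta_2,\dots$ of bounded functions. It consists of the nonconstant cosines on each cell, the cosines on the unused part of $(1/2,1]$, and the $\chi_j$ if they are not in $H$. Put $\zeta_l$ at a free position $k_l\ge\sum_{l'\le l}\|\zeta_{l'}\|_\infty^2$. Choose the $k_l$ increasing and so that infinitely many positions remain free. The $\zeta_l$ then contribute at most $K$ to $\kappa_K$. Fill the remaining positions with the cosine basis of $[0,1/4]$, which contributes at most $8K$.
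\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $W=\mathrm{Id}+S^*-S$. Since $S^*-S$ is skew-adjoint, $\langle Wh,h\rangle=\|h\|^2$ for all $h$. By the Lax--Milgram theorem, $W$ is invertible and $\|W^{-1}\|\le1$. We have $Wg=S^*g+(g-Sg)$, and hence
\[
\|g-W^{-1}\hat h\|\le\|Wg-\hat h\|\le\|S^*g-\hat h\|+\|g-Sg\| .
\]
The bias of $\hat h$ as an estimate of $S^*g$ is $-\int_{G^c}(g-f)(u)\varphi_u\,d\mu(u)$. By the Cauchy--Schwarz inequality and admissibility, its squared norm is at most $\eta\|g-f\|^2$. The variance satisfies
\[
\E\|\hat h-\E\hat h\|^2\le\frac1n\int_G(g-f)(u)^2\|\varphi_u\|^2\,d\mu(u)\le\eta\|g-f\|^2 .
\]
Thus $\E\|g-W^{-1}\hat h\|^2\le4\eta\|g-f\|^2+2\|g-Sg\|^2$. It remains to note that $(g-Sg)(u)=a_{\tau(u)}(u)$ and
\[
\|g-f^{\mathrm{new}}\|^2=\|a_n\|^2+\|P_n(g-W^{-1}\hat h)\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $K\in\D$ with $K_n<K\le n$. For finite $q$ the definition of $K_n$ gives
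\[
\eta<\int\kappa_K\one\{\kappa_K>\eta n\}\,d\mu\le B^q\big(K^\beta/(\eta n)\big)^{q-1}.
\]
For $q=\infty$ it gives $BK^\beta>\eta n$. In both cases $K\ge cn^{1/\beta}$. If $K_n<n$, take $K=K_n^+\le2(K_n+1)$ to get the first claim. If $K_n=n$, that claim is trivial.

Markov's inequality, applied with the exponents $1$ and $q$, gives
\[
\mu(\kappa_K>\eta n)\le C\,m(K,n)/n .
\]
If $\tau(u)=K<n$, then $K\ge K_n$ and $\kappa_{K^+}(u)>\eta n$. By H\"older's inequality,
\begin{align*}
\int a_{\tau(u)}(u)^2\,d\mu(u)
&\le\|a_n\|^2+\sum_{K\in\D_0,\ K_n\le K<n}\|a_K\|_p^2\ \mu(\kappa_{K^+}>\eta n)^\theta\\
&\le n^{-\gamma}+C\sum_{K\in\D,\ cn^{1/\beta}\le K\le n}K^{-\gamma}\big(m(K,n)/n\big)^\theta .
\end{align*}
Only boundedly many terms have $K<n^{1/\beta}$. Each of them is at most a constant times the first term of $R_n$, because $m$ is nondecreasing in $K$. As $n^{-\gamma}\le CR_n$, we obtain $\Delta_n\le CR_n$.

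Finally let $N\le N'\le2N$ and $K\ge N^{1/\beta}$. Since $\beta\ge1$, we have $2K\ge(N')^{1/\beta}$ and $m(2K,N')\ge m(K,N)$. So the term of $R_{N'}$ with index $2K$ is at least $2^{-\gamma-1}$ times the term of $R_N$ with index $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
We fit a tube around each $V_K$, as in the $\nu$-support vector regression of \citet{SSWB}. Its failure probability is controlled by counting support constraints, as in \citet{CaC}. The tubes are then combined by the rule of intersecting intervals of \citet{GN}.

\emph{The tubes.} For $K\in\D_0$ with $K<N$, let $(f_K,w_K)\in V_K\times\mathbb R$ minimize
\[
F(f,w)=\big(K+\tfrac12\big)w+\sum_{i\le N}\ell_i(f,w)_++\frac{\|f\|^2}{N},\qquad
\ell_i(f,w)=|g(U_i)-f(U_i)|-w .
\]
For fixed $f$ the unique optimal $w$ is the $(K+1)$th largest absolute residual, which is nonnegative. The resulting function of $f$ is strictly convex and coercive. So the minimizer exists and is unique.

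Let $U_{N+1}$ be a further independent draw. Let $d_K$ be $(K+1)^{-1/p}$ times the $\ell_p$ norm of the vector $((g-f_K^*)(U_i))_{i\le N+1}$. This is a symmetric function of the $N+1$ points. By Jensen's inequality,
\begin{equation}\label{eq:d}
\E d_K^2\le\Big(\frac{N+1}{K+1}\Big)^{2/p}(K+1)^{-\gamma}.
\end{equation}
We have $\sum_i\ell_i(f_K^*,d_K)_+\le(K+1)d_K$. Indeed, the sum vanishes if $p=\infty$ or $d_K=0$, and otherwise we use $(x-d)_+\le x^pd^{1-p}$. Also $\|f_K^*\|\le2$. Comparing $F(f_K,w_K)$ with $F(f_K^*,d_K)$ now gives
\begin{equation}\label{eq:w}
w_K\le\bar w_K:=3d_K+8/N .
\end{equation}

\emph{Few points are missed.} Consider the same problem with all $N+1$ points, and let $z=(f,w)$ be its solution. Optimality means that there are subgradients $y_i\in\partial\ell_i(z)$ and multipliers $\lambda_i\in[0,1]$ with
\[
\big(2f/N,\ K+\tfrac12\big)+\sum_{i\le N+1}\lambda_iy_i=0 ,
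\]
where $\lambda_i=1$ if $\ell_i(z)>0$ and $\lambda_i=0$ if $\ell_i(z)<0$. For fixed $y_i$ these multipliers form a polytope, cut out of a box by $K+1$ linear equations. At a vertex, at most $K+1$ of them lie strictly between $0$ and $1$. The last equation reads $\sum\lambda_i=K+\frac12$, so at most $K$ of them equal $1$.

Thus all but $2K+1$ of the multipliers vanish. If $\lambda_i=0$, then $z$ also solves the problem without point $i$, and $\ell_i(z)\le0$. Hence at most $2K+1$ points lie outside the tube fitted to the other $N$ points. Let $M_K$ be the event $|g(U_{N+1})-f_K(U_{N+1})|>w_K$. By exchangeability, every nonnegative symmetric function $Y$ of the $N+1$ points satisfies
\begin{equation}\label{eq:loo}
\E[Y\one_{M_K}]\le\frac{2K+1}{N+1}\,\E Y .
\end{equation}

\emph{The estimator.} Let $J_K(u)=[f_K(u)-w_K,f_K(u)+w_K]$, and let $\bar K$ be the largest level used, so that $\bar K+1\ge N/2$. Define $\tilde g(u)$ as the midpoint of the last nonempty set among the intersections $\bigcap_{K'\in\D_0,\,K'\le K}J_{K'}(u)$, $K\le\bar K$.

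We always have $|\tilde g|\le w_0$ and $|g(U_{N+1})|\le d_0$. If $g(u)$ lies in all intervals up to level $K$, then $|g(u)-\tilde g(u)|\le2w_K$. Distinguish according to the first level at which $U_{N+1}$ is missed. With \eqref{eq:w} we get
\[
(g-\tilde g)(U_{N+1})^2\le4\bar w_0^2\one_{M_0}+4\sum_{K\in\D_0,\ K<\bar K}\bar w_K^2\one_{M_{K^+}}+4\bar w_{\bar K}^2 .
\]
By \eqref{eq:loo} and \eqref{eq:d},
\[
\E\|g-\tilde g\|^2\le C\sum_{K\in\D_0,\ K\le\bar K}(K+1)^{-\gamma}\Big(\frac{K+1}N\Big)^\theta+\frac{C}{N^2}.
\]
Finally put $\hat g=P_N\tilde g$, which adds at most $\|a_N\|^2\le N^{-\gamma}$ to the error. The terms $N^{-2}$ and $N^{-\gamma}$ are absorbed by the first and the last term of the sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:indiv}]
Draw the signs independently and uniformly. For given $N$ choose $j$ with $2^{j\beta}\asymp N$ and $\mu(h_j\ne0)\le1/(2N)$. With probability at least $1/2$ the function $h_j$ vanishes on the sample. In that case changing $\sigma_j$ leaves the data unchanged and moves $g$ by $2\|h_j\|$. So for at least one of the two values of $\sigma_j$ the error is at least $\|h_j\|^2\ge cN^{-\rho}$.

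The probability in \eqref{eq:indiv} therefore has average at least $1/4$ over the signs, for every $N$. By the reverse Fatou lemma the same is true of its upper limit. Hence some choice of signs satisfies \eqref{eq:indiv}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
In the variable $\vartheta$ the law $\mu$ has density proportional to $\sin^{\beta-1}\vartheta$. By \eqref{eq:szego},
\[
\kappa_K(\cos\vartheta)\le CK(\sin\vartheta+1/K)^{1-\beta}\le CK^\beta .
\]
If $(\beta-1)(q-1)>1$, then
\[
\|\kappa_K\|_q^q\le CK^q\int_0^{\pi/2}(\vartheta+1/K)^{-(\beta-1)(q-1)}\,d\vartheta\le CK^{\beta(q-1)} .
\]
In the same way, $\|e_K\|_4^4\le C\int_0^{\pi/2}(\vartheta+1/K)^{1-\beta}d\vartheta\le CK^{\beta-2}\log(2K)$. For $f\in V_K$ we have $\|f\|_4^2\le\|f\|_\infty\|f\|\le CK^{\beta/2}\|f\|^2$.

Integration by parts shows that $\LL$ is symmetric on $C^\infty[-1,1]$ with respect to $\mu$. Its eigenvalues for $k>K$ have modulus at least $K^2$. Hence $\|h-P_Kh\|\le K^{-2r}\|\LL^rh\|$, and
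\[
\|h-P_Kh\|_4\le\sum_{l\ge0}\|P_{2^{l+1}K}h-P_{2^lK}h\|_4\le C\sum_{l\ge0}(2^lK)^{\beta/4-2r}\|\LL^rh\| .
\]
The series converges because $2r>\beta/4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adcock et~al.(2019)]{APS}
Adcock, B., Platte, R.~B., and Shadrin, A. (2019). Optimal sampling rates for approximating analytic functions from pointwise samples. \emph{IMA Journal of Numerical Analysis}, 39:1360--1390.

\bibitem[Bakhvalov(1959)]{Bak}
Bakhvalov, N.~S. (1959). On the approximate calculation of multiple integrals. English translation in \emph{Journal of Complexity}, 31:502--516, 2015.

\bibitem[Belloni et~al.(2015)]{BCCK}
Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. \emph{Journal of Econometrics}, 186:345--366.

\bibitem[Bender and Schweizer(2019)]{BS}
Bender, C. and Schweizer, N. (2019). `Regression anytime' with brute-force SVD truncation. arXiv:1908.08264.

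\bibitem[Beutner et~al.(2013)]{BPS}
Beutner, E., Pelsser, A., and Schweizer, J. (2013). Fast convergence of Regress-Later estimates in Least Squares Monte Carlo. arXiv:1309.5274.

\bibitem[Calafiore and Campi(2005)]{CaC}
Calafiore, G. and Campi, M.~C. (2005). Uncertain convex programs: Randomized solutions and confidence levels. \emph{Mathematical Programming}, 102:25--46.

\bibitem[Carriere(1996)]{Car}
Carriere, J.~F. (1996). Valuation of the early-exercise price for options using simulations and nonparametric regression. \emph{Insurance: Mathematics and Economics}, 19:19--30.

\bibitem[Chen and Christensen(2015)]{CC}
Chen, X. and Christensen, T.~M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{Journal of Econometrics}, 188:447--465.

\bibitem[Chkifa and Dolbeault(2023)]{CD}
Chkifa, A. and Dolbeault, M. (2023). Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435.

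\bibitem[Cohen et~al.(2013)]{CDL}
Cohen, A., Davenport, M.~A., and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. \emph{Foundations of Computational Mathematics}, 13:819--834.

\bibitem[Cohen and Migliorati(2017)]{CM}
Cohen, A. and Migliorati, G. (2017). Optimal weighted least-squares methods. \emph{SMAI Journal of Computational Mathematics}, 3:181--203.

\bibitem[Forster and Warmuth(2002)]{FW}
Forster, J. and Warmuth, M.~K. (2002). Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences}, 64:76--102.

\bibitem[Glasserman and Yu(2004)]{GY}
Glasserman, P. and Yu, B. (2004). Simulation for American options: Regression now or regression later? In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2002}, pages 213--226. Springer.

\bibitem[Goldenshluger and Nemirovski(1997)]{GN}
Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Mathematical Methods of Statistics}, 6:135--170.

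\bibitem[Krieg(2019)]{Kri}
Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constructive Approximation}, 49:385--403.

\bibitem[Krieg and Sonnleitner(2024)]{KS}
Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. \emph{IMA Journal of Numerical Analysis}, 44:1346--1371.

\bibitem[Krieg and Ullrich(2026)]{KU}
Krieg, D. and Ullrich, M. (2026). Approximation of functions: Optimal sampling and complexity. arXiv:2602.02066.

\bibitem[Longstaff and Schwartz(2001)]{LS}
Longstaff, F.~A. and Schwartz, E.~S. (2001). Valuing American options by simulation: A simple least-squares approach. \emph{Review of Financial Studies}, 14:113--147.

\bibitem[Newey(1997)]{New}
Newey, W.~K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{Journal of Econometrics}, 79:147--168.

\bibitem[Portier and Segers(2019)]{PS}
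Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. \emph{Journal of Applied Probability}, 56:1168--1186.

\bibitem[Sch\"olkopf et~al.(2000)]{SSWB}
Sch\"olkopf, B., Smola, A.~J., Williamson, R.~C., and Bartlett, P.~L. (2000). New support vector algorithms. \emph{Neural Computation}, 12:1207--1245.

\bibitem[Sonnleitner and Ullrich(2023)]{SU}
Sonnleitner, M. and Ullrich, M. (2023). On the power of iid information for linear approximation. arXiv:2310.12740.

\bibitem[Szeg\H{o}(1975)]{Sze}
Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition.

\bibitem[Wasilkowski and Wo\'zniakowski(2007)]{WW}
Wasilkowski, G.~W. and Wo\'zniakowski, H. (2007). The power of standard information for multivariate approximation in the randomized setting. \emph{Mathematics of Computation}, 76:965--988.

\end{thebibliography}
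\end{document}
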